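# On length-independent stability in the globalized sparse model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the globalized sparse model of Batenkov, Romano and Elad, every overlapping patch of a signal of length $N$ is a combination of $s$ out of $m$ atoms. Their stability theorem bounds the squared error by a multiple of the noise energy, which is $N\sigma^2$ for white noise. We remove this dependence on $N$ whenever no nonzero finitely supported signal has all its patches $2s$-sparse. The model is then a union of boundedly many subspaces, uniqueness alone implies uniform stability, the worst-case bound for each patch improves by a factor of order $N$, and the Gaussian risk is bounded in $N$. The threshold $2s$ is exact. Under two further conditions we obtain the explicit rates $\sigma^2s^2\log(em/s)$ and $\sigma^2s\log(em/s)$, and we show that neither can be improved.

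## 1 Introduction

### 1.1 The need for a global stability theory

Sparsity-based restoration usually treats a large signal by coding its overlapping patches separately and averaging the results [9]. Several lines of work seek a global counterpart of this procedure. Convolutional sparse coding imposes a structured global dictionary, for which recovery guarantees [14] and risk bounds [16] are known. Patch consensus methods enforce agreement on the overlaps during optimization [15].

Batenkov, Romano and Elad [3] studied the model which patch processing assumes implicitly, namely the signals all of whose patches are sparse. Their main recovery guarantee [3, Theorem 7] states that if a generalized restricted isometry constant satisfies $\delta_{2s}^{(N)}<1$, then noise of norm $\varepsilon$ perturbs the recovered representation by

$$\|\hat\Gamma-\Gamma_0\|_2^2\le \frac{4\varepsilon^2}{1-\delta_{2s}^{(N)}}.\tag{1}$$

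To our knowledge, this is still the best general stability bound for the model. However, it shows no benefit from observing a long signal. Its hypothesis turns out to be the classical spark condition, and for white noise its right-hand side grows linearly in $N$. The authors of [3] leave open whether the global structure gives provably better guarantees.

### 1.2 Content and organization

We answer this question for stability. The relevant quantity is the smallest patch sparsity $\pi(D)$ of a nonzero finitely supported signal. If $2s<\pi(D)$, then (1) improves in three ways.

- The restricted isometry assumption can be replaced by uniqueness of the representations, with a stability constant independent of $N$.
- For arbitrary noise, *every* patch is recovered with squared error $O(\varepsilon^2/N)$.
- For white Gaussian noise, global least squares has *total* squared error $O(\sigma^2)$, while every local estimator has worst-case error of order at least $N\sigma^2$ on a nonzero model.

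An assumption of this kind is unavoidable. The last two improvements can fail when $2s=\pi(D)$, even if $\delta^{(N)}_{2s}<1$. For dictionaries with spread-out atoms, the assumption follows from the ordinary restricted isometry property.

Section 2 describes the structure of the model and derives the stability theorems. Section 3 gives an exact pursuit whose cost is linear in $N$, and bounds the local-global gap. The examples of Section 4 show that the threshold and the explicit rates are sharp. Section 5 discusses related ideas and remaining questions.

## 2 Local-global rigidity

After recalling the model, we introduce two measures of the dictionary which play the role of the spark along the time axis. We use them to count the subspaces of the model, and then convert these counts into recovery guarantees.

### 2.1 Preliminaries

Fix a dictionary $D\in\mathbb R^{n\times m}$, a sparsity level $1\le s<n$ with $s\le m$, and a length $N\ge n$. The $i$-th patch of a sequence $x\in\mathbb R^{\mathbb Z}$ is $R_ix=(x_i,\dots,x_{i+n-1})^T$. The operators $S_T$ and $S_B$ keep the first and the last $n-1$ entries of a patch, so that $S_BR_i=S_TR_{i+1}$.

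For a set $S$ of $s$ atoms, $V_S$ denotes their span. The spark of a matrix is the smallest number of dependent columns, or $\infty$ if the columns are independent. Put

$$K=\binom ms,\qquad \ell=s\log(em/s),$$

and note that $s\le\ell$ and $\log K\le \ell$. The letter $c$ denotes positive absolute constants.

**Definition 1.** A vector in $\mathbb R^n$ is *$k$-sparse* if it is a combination of at most $k$ atoms. A sequence is $k$-sparse if all its patches are. We write $\mathcal P$ for the set of periodic $s$-sparse sequences, and $\mathcal M_N\subset\mathbb R^N$ for those having $N$ as a period.

The set $\mathcal M_N$ is the model of [3]. Its global description uses the concatenated codes $\Gamma=(\alpha_i)_{i\in\mathbb Z_N}$, with

$$D_G\Gamma=\frac1n\sum_iR_i^TD\alpha_i,\qquad \|\Gamma\|_{0,\infty}=\max_i\|\alpha_i\|_0 .$$

The constraint $M\Gamma=0$ means that $R_iD_G\Gamma=D\alpha_i$ for all $i$. Equivalently, $S_BD\alpha_i=S_TD\alpha_{i+1}$ for all $i$ [3, Lemma 2]. Since each sample lies in $n$ patches, it implies

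$$\|D_G\Gamma\|_2^2=\frac1n\sum_i\|D\alpha_i\|_2^2.\tag{2}$$

We call $\Gamma$ *admissible* if $M\Gamma=0$ and $\|\Gamma\|_{0,\infty}\le s$. Thus $\mathcal M_N$ is the image of the admissible vectors under $D_G$. Given data $y$, the estimate in (1) is any solution of

$$\min\|\Gamma\|_{0,\infty}\quad\text{s.t.}\quad \|D_G\Gamma-y\|_2\le\varepsilon,\quad M\Gamma=0.\tag{$P^\varepsilon_{0,\infty}$}$$

The constant $\delta_k^{(N)}$ is the least $\delta$ such that $\big|\|D_G\Gamma\|_2^2-\|\Gamma\|_2^2\big|\le\delta\|\Gamma\|_2^2$ whenever $M\Gamma=0$ and $\|\Gamma\|_{0,\infty}\le k$.

**Proposition 1.** *For unit-norm atoms, $\delta_{2s}^{(N)}<1$ if and only if $\operatorname{spark}D>2s$.*

*Proof.* If $D\alpha=0$ with $0<\|\alpha\|_0\le2s$, then $\Gamma=(\alpha,0,\dots,0)$ shows that $\delta^{(N)}_{2s}\ge1$. Otherwise, by (2), the ratio $\|D_G\Gamma\|_2^2/\|\Gamma\|_2^2$ is bounded away from zero on the relevant vectors, and it is at most $2s/n<2$. ∎

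### 2.2 Pulses

**Definition 2.** A *pulse* is a nonzero finitely supported sequence. Define

$$\pi(D)=\min\{k:\text{ some pulse is }k\text{-sparse}\},$$

$$\kappa(D)=\min\{k:\ e_1\text{ and }e_n\text{ are both }k\text{-sparse}\},$$

where $e_1,\dots,e_n$ is the standard basis and $\min\emptyset=\infty$.

The second quantity involves only one patch, and gives convenient lower bounds for the first.

**Proposition 2.** *We have*

$$\pi(D)\ge\kappa(D)\ge\max\{\operatorname{spark}S_TD,\ \operatorname{spark}S_BD\}.$$

*Furthermore, let $\delta_{2s}$ be the ordinary restricted isometry constant of $D$. If the entries of the last row of $D$ have modulus at most $a$, and $2sa^2<1-\delta_{2s}$, then $\kappa(D)>2s$.*

*Proof.* The first nonzero patch of a pulse is a multiple of $e_n$, and the last is a multiple of $e_1$. If $D\alpha=e_n$, then $\alpha\ne0$ and $S_TD\alpha=0$. The case of $e_1$ is symmetric. Finally, $D\alpha=e_n$ with $\|\alpha\|_0\le2s$ would give $1\le 2sa^2\|\alpha\|_2^2\le 2sa^2/(1-\delta_{2s})<1$. ∎

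For example, if $\delta_{2s}\le1/2$ and the entries of $D$ have modulus at most $C/\sqrt n$, then $2s<\kappa(D)$ as soon as $s<n/(4C^2)$.

*Remark 1.* The two measures can be far apart. Appending $e_1$ and $e_n$ to $D$ makes $\kappa=1$. However, every pulse has a patch $(0,\dots,0,a,b)^T$ with $a\ne0$. So for $n\ge4$ the new value of $\pi$ is at least the spark of rows $2,\dots,n-2$ of the original dictionary.

**Lemma 1.** *Let $h$ be a $k$-sparse sequence, where $k<\pi(D)$. If $R_ah=R_bh=0$ and $a<b$, then $h_i=0$ for $a\le i\le b$. In particular, if $h$ is periodic and has a zero patch, then $h=0$.*

*Proof.* Set the entries of $h$ outside $[a,b+n-1]$ to zero. The patches with indices in $[a,b]$ are unchanged, and all other patches vanish. The result is $k$-sparse and finitely supported, so it is zero. ∎

### 2.3 Structure of the model

When $2s<\pi(D)$, Lemma 1 shows that two signals in $\mathcal P$ which agree on one patch are equal. This does not yet bound the complexity of $\mathcal P$. The signal need not depend linearly on that patch, and a patch may have many sparse continuations which are not periodic. The next lemma overcomes these difficulties.

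For subspaces $Y,Y'\subset\mathbb R^n$, write $Y\to Y'$ if $S_BY\subset S_TY'$. This says that every patch in $Y$ can be followed by a patch in $Y'$.

**Lemma 2.** *Let $2s<\pi(D)$, and let $Y_0\to Y_1\to\dots\to Y_{r-1}\to Y_0$ be subspaces, each contained in some $V_S$. If $x\in\mathcal P$ and $R_0x\in Y_0$, then $R_ix\in Y_{i\bmod r}$ for all $i$.*

*Proof.* By following the arrows, construct a sequence $z$ with $z_i=x_i$ for $i<n$ and $R_iz\in Y_{i\bmod r}$ for $i\ge0$. Put $h=z-x$, and let $T$ be a period of $x$ divisible by $r$. The spaces

$$W_i=Y_{i\bmod r}+\operatorname{span}(R_ix)$$

are $T$-periodic in $i$ and consist of $2s$-sparse vectors. We have $R_ih\in W_i$ for all $i\in\mathbb Z$, because $R_ih=0$ for $i\le0$. The same holds for each translate $h^{(j)}=h_{\,\cdot\,-jT}$ with $j\ge0$. Hence every linear combination of these translates is $2s$-sparse and has a zero patch at index $0$.

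Suppose that $h\neq0$. Let $\tau$ be the first index with $h_\tau\ne0$, and put $b=\tau+nT$. Since $R_b$ takes values in $\mathbb R^n$, some nontrivial combination $f=\sum_{j=0}^na_jh^{(j)}$ satisfies $R_bf=0$. By Lemma 1, $f$ vanishes on $[0,b]$. But if $j$ is the first index with $a_j\ne0$, then $f_{\tau+jT}=a_jh_\tau\ne0$, a contradiction.

Thus $z=x$. This proves the claim for $i\ge0$, and periodicity gives the rest. ∎

**Theorem 1 (Dichotomy).** *There is a finite number $B(m,s)$ such that the following holds for every patch size $n$ and every $D\in\mathbb R^{n\times m}$.*

1. *If $2s<\pi(D)$, then $\mathcal P$ is a union of at most $B(m,s)$ subspaces of dimension at most $s$. So is every $\mathcal M_N$. All signals in $\mathcal P$ have a common period $p=p(D,s)$.*
2. *If $s\ge\pi(D)$, then $\mathcal M_N$ contains a subspace of dimension $\lfloor N/L\rfloor$, where $L$ depends only on $D$.*

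*Proof.* (1) For a finite family $\mathcal Y$ of subspaces, let $\mathcal P(\mathcal Y)$ consist of the periodic sequences each of whose patches lies in a member of $\mathcal Y$. Start with $\mathcal Y=\{V_S\}$. We repeatedly modify $\mathcal Y$ and record subspaces of $\mathcal P$, so that $\mathcal P$ remains the union of $\mathcal P(\mathcal Y)$ and the recorded subspaces. As long as $\mathcal Y\ne\emptyset$, consider the directed graph on $\mathcal Y$ given by $\to$, with loops allowed.

*Case A: the graph has a cycle.* Choose a cycle $Y_0,\dots,Y_{r-1}$ with $r\le|\mathcal Y|$, and let

$$U=\{x\text{ periodic}:\ R_ix\in Y_{i\bmod r}\text{ for all }i\}.$$

This is a linear space contained in $\mathcal P$. By Lemma 1, $R_0$ is injective on $U$, so $\dim U\le s$. By Lemma 2, every signal in $\mathcal P$ with a patch in $Y_0$ belongs to one of the $r$ time shifts of $U$. Record these shifts and delete $Y_0$ from $\mathcal Y$.

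*Case B: the graph has no cycle.* Then some $Y\in\mathcal Y$ has no outgoing arrow. Replace it by the subspaces

$$\{u\in Y:\ S_Bu\in S_TY'\},\qquad Y'\in\mathcal Y,$$

all of which are proper subspaces of $Y$. The set $\mathcal P(\mathcal Y)$ does not change, because each patch of one of its signals is followed by a patch in some $Y'$.

Let $N_j$ count the members of $\mathcal Y$ of dimension $j$. Each step decreases $(N_s,\dots,N_0)$ lexicographically and at most doubles its sum, which is initially at most $K$. The sequences of nonnegative integer vectors obeying these rules form a finitely branching tree with no infinite path. By König's lemma this tree has a finite depth $t$, depending only on $K$ and $s$.

The procedure therefore ends with $\mathcal Y=\emptyset$, having recorded at most $B(m,s):=2^tK$ subspaces. Intersecting them with the $N$-periodic sequences gives $\mathcal M_N$. For $p$, take a common period of bases of the recorded subspaces.

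(2) Take a $\pi(D)$-sparse pulse supported on $L-n$ consecutive indices, and place $\lfloor N/L\rfloor$ copies of it at spacing $L$. No patch meets two copies, so their span lies in $\mathcal M_N$. ∎

The bound $B(m,s)$ produced by this proof is enormous. In two situations the count can be made explicit and small.

**Proposition 3.** *If $2s<\kappa(D)$, then $\mathcal M_N$ is a union of at most $K^{s+1}$ subspaces of dimension at most $s$.*

*Proof.* Reversing time if necessary, assume that $e_n$ is not $2s$-sparse. Then two $s$-sparse patches with the same first $n-1$ entries coincide. Consequently, a finite segment with $s$-sparse patches is determined by its first patch.

For a word of supports $w=(S_0,\dots,S_t)$, let $U_w$ be the space of segments $(x_0,\dots,x_{t+n-1})$ with $R_ix\in V_{S_i}$ for $0\le i\le t$. The map $R_0$ is injective on $U_w$, and $R_0U_{wS}\subset R_0U_w$.

Let $\mathcal L_0$ list the $K$ one-letter words. Form $\mathcal L_{t+1}$ by treating each $w\in\mathcal L_t$ as follows:

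> (∗) If $\dim U_{wS}=\dim U_w$ for some $S$, keep one such extension $wS$. Otherwise keep all $K$ extensions.

By induction, the spaces $U_w$ with $w\in\mathcal L_t$ cover all $s$-sparse segments of length $t+n$. Indeed, only the first alternative needs checking. There $R_0U_{wS}=R_0U_w$, so any $s$-sparse one-sample extension of a segment in $U_w$ has the same first patch as a member of $U_{wS}$. It therefore equals that member.

The sum $\sum_{w\in\mathcal L_t}K^{\dim U_w}$ does not increase with $t$, so $|\mathcal L_t|\le K^{s+1}$. Finally, take $t=N-1$ and impose the linear conditions $x_{N+j}=x_j$ for $0\le j\le n-2$. ∎

**Proposition 4.** *If $s(s+1)<\pi(D)$, then $\mathcal M_N$ is contained in a union of $K$ subspaces of dimension at most $s$.*

*Proof.* The spaces $\operatorname{span}\{x\in\mathcal M_N:R_0x\in V_S\}$ cover $\mathcal M_N$. Any $s+1$ generators of one of them have a nontrivial combination $h$ with $R_0h=0$. This $h$ is periodic and $s(s+1)$-sparse, so $h=0$ by Lemma 1. ∎

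### 2.4 Uniqueness and stability

**Definition 3.** The model is *identifiable* at length $N$ if $D_G$ is injective on the admissible vectors. Its *stability constant* is

$$\lambda_N=\inf\left\{\frac{\|D_G(\Gamma-\Gamma')\|_2^2}{\|\Gamma-\Gamma'\|_2^2}:\ \Gamma\ne\Gamma'\text{ admissible}\right\}.$$

Clearly $\lambda_N\ge1-\delta_{2s}^{(N)}$. Moreover, identifiability is equivalent to $\lambda_N>0$, as in the general theory of unions of subspaces [6]. Indeed, the admissible vectors form finitely many subspaces, and identifiability means that $D_G$ is injective on the sum of any two of them.

**Theorem 2 (Uniqueness and patchwise stability).** *Let $2s<\pi(D)$, and let $p$ be as in Theorem 1. There is $\lambda=\lambda(D,s)>0$ such that the following holds at every identifiable length $N$, and in particular whenever $\delta^{(N)}_{2s}<1$.*

1. *An admissible vector is determined by any one of its blocks.*
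2. *We have $\lambda_N\ge\max\{\lambda,\,1-\delta^{(N)}_{2s}\}$.*
3. *If $\Gamma_0=(\alpha_i)$ is admissible and $\|y-D_G\Gamma_0\|_2\le\varepsilon$, then every solution $\hat\Gamma=(\hat\alpha_i)$ of $P^\varepsilon_{0,\infty}$ satisfies*

$$\|\hat\Gamma-\Gamma_0\|_2^2\le\frac{4\varepsilon^2}{\lambda_N},\qquad \max_i\|\hat\alpha_i-\alpha_i\|_2^2\le\frac pN\cdot\frac{4\varepsilon^2}{\lambda_N}.\tag{3}$$

*Proof.* If two admissible vectors agree in one block, their signals agree on one patch. By Lemma 1 the signals are equal, and identifiability gives (1).

Put $g=\gcd(N,p)$. Every signal in $\mathcal M_N$ has period $g$. Shifting an admissible $\Gamma$ by $g$ blocks gives an admissible representation of the same signal, so $\Gamma$ has period $g$ too.

The admissible vectors are thus exactly the $g$-periodic sequences of codes with $\|\alpha_i\|_0\le s$ and $S_BD\alpha_i=S_TD\alpha_{i+1}$. By identity (2), the ratio defining $\lambda_N$ can be computed over $g$ consecutive blocks. So, among identifiable lengths, the positive number $\lambda_N$ depends only on the divisor $g$ of $p$. This proves the second assertion.

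Since $\Gamma_0$ is feasible, $\hat\Gamma$ is admissible, and $\|D_G(\hat\Gamma-\Gamma_0)\|_2\le2\varepsilon$. This gives the first bound in (3). The second follows because every block of $\hat\Gamma-\Gamma_0$ occurs at least $N/g\ge N/p$ times. ∎

The order $\varepsilon^2/N$ cannot be lowered when $\mathcal M_N\ne\{0\}$. A model signal of norm $\varepsilon$ can be cancelled by the noise, and by identity (2) one of its codes has squared norm at least $n\varepsilon^2/(N\|D\|_2^2)$.

We now turn to the Gaussian model $y=x+\xi$, where $\xi\sim\mathcal N(0,\sigma^2I_N)$. We use the following standard estimate from model selection [5], whose proof is recalled in Appendix A.

**Lemma 3.** *Suppose that $\mathcal M_N$ is covered by $J$ subspaces of dimension at most $d$, where $d\ge1$. If $x\in\mathcal M_N$ and $\hat x$ is a point of $\mathcal M_N$ nearest to $y$, then $\mathbb E\|\hat x-x\|_2^2\le16\sigma^2(d+\log J)$.*

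**Theorem 3 (Stability in Gaussian noise).** *Let $x=D_G\Gamma_0$ with $\Gamma_0$ admissible. Let $\hat\Gamma$ minimize $\|y-D_G\Gamma\|_2$ over the admissible vectors, and put $\hat x=D_G\hat\Gamma$. Then*

$$\mathbb E\|\hat x-x\|_2^2\le16\sigma^2\Phi,$$

*where $\Phi$ may be taken from any applicable row of the table.*

| | Assumption | $\Phi$ |
|---|---|---|
| (a) | none | $2\lceil N/n\rceil\, s\log(em/s)$ |
| (b) | $2s<\pi(D)$ | $s+\log B(m,s)$ |
| (c) | $2s<\kappa(D)$ | $3s^2\log(em/s)$ |
| (d) | $s(s+1)<\pi(D)$ | $2s\log(em/s)$ |

*If the model is identifiable, then also $\mathbb E\|\hat\Gamma-\Gamma_0\|_2^2\le16\sigma^2\Phi/\lambda_N$. In particular, if $\delta^{(N)}_{2s}<1$, then*

$$\mathbb E\|\hat\Gamma-\Gamma_0\|_2^2\le\frac{16\sigma^2\Phi}{1-\delta_{2s}^{(N)}}.\tag{4}$$

*Proof.* For (a), choose $\lceil N/n\rceil$ patches which cover all samples. Prescribing their supports covers $\mathcal M_N$ by $K^{\lceil N/n\rceil}$ subspaces of dimension at most $s\lceil N/n\rceil$. For (b), (c) and (d), use the covers from Theorem 1, Proposition 3 and Proposition 4. In each case apply Lemma 3, with $s\le\ell$ and $\log K\le\ell$. The bounds for $\hat\Gamma$ follow from Definition 3. ∎

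Compared with (1), the bound (4) replaces $\varepsilon^2\approx N\sigma^2$ by $4\sigma^2\Phi$. In rows (b)–(d), this quantity depends only on $\sigma$, $m$ and $s$. No lower bound on the nonzero coefficients is assumed.

## 3 Pursuit algorithms

The estimator of Theorem 3 is the projection onto the nonconvex set $\mathcal M_N$. The Q-OMP and ADMM pursuits of [3] approximate it without a guarantee. We first show how to compute it exactly, and then show that local processing cannot match its accuracy.

### 3.1 Exact global projection

Assume that $2s<\kappa(D)$, with time oriented as in Proposition 3.

> **Algorithm 1: Projection onto $\mathcal M_N$**
>
> 1. Build the lists $\mathcal L_0,\dots,\mathcal L_{N-1}$ by rule (∗).
> 2. For each $w\in\mathcal L_{N-1}$, project $y$ onto the $N$-periodic part of $U_w$.
> 3. Return the projection nearest to $y$, coding its patches on the supports in $w$.

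**Proposition 5.** *Algorithm 1 computes the estimator of Theorem 3 in $O(NK^{s+2}n^3)$ exact arithmetic operations.*

*Proof.* Correctness follows from Proposition 3. For each $w\in\mathcal L_t$, store a basis of $\{(R_0x,R_tx):x\in U_w\}$ and a pointer to the parent word. An extension by $S$ then requires solving a linear system of size $O(n)$, and there are at most $NK^{s+2}$ extensions. For each final word, propagating a basis of $R_0U_w$ along $w$, imposing periodicity and projecting cost $O(Nn^3)$. ∎

For fixed $s$, this is linear in $N$ and polynomial in the size of the dictionary. Under the weaker assumption $2s<\pi(D)$, the cost is still $O(N)$ for fixed $D$ and $s$. Averaging $y$ over the residue classes modulo $\gcd(N,p)$ reduces the problem to one of bounded size.

### 3.2 The local-global gap

Call an estimator *$w$-local* if each output sample depends on at most $w$ prescribed samples of $y$. Patch averaging is $(2n-1)$-local, whatever pursuit is used on the patches.

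**Theorem 4.** *If $2s<\pi(D)$ and $\mathcal M_N\neq\{0\}$, then every $w$-local estimator $\tilde x$ satisfies*

$$\sup_{x\in\mathcal M_N}\mathbb E\|\tilde x-x\|_2^2\ge\frac{N\sigma^2}{pw}.$$

*Proof.* Take $u\in\mathcal M_N$ with $\max_i|u_i|=1$. By Theorem 1, the maximum is attained at $N/p$ or more indices. Let $x=\theta u$, where $\theta\sim\mathcal N(0,\tau^2)$. Given any $w$ samples of $y$, the posterior variance of $\theta$ is at least $(\tau^{-2}+w/\sigma^2)^{-1}$. This bounds the Bayes risk from below at each of those indices. Sum over them and let $\tau\to\infty$. ∎

Together with Theorem 3(b), this shows that the worst-case risks of local and global estimation differ by a factor of order at least $N$ in every such model.

## 4 Examples

We now show that Theorem 3 is sharp. Let

$$\mathcal R_N=\inf_{\tilde x}\sup_{x\in\mathcal M_N}\mathbb E\|\tilde x-x\|_2^2$$

be the minimax risk over all estimators. The minimax risk on a $d$-dimensional subspace is $d\sigma^2$. Hence Theorem 1(2) gives $\mathcal R_N\ge\sigma^2\lfloor N/L\rfloor$ whenever $s\ge\pi(D)$. This covers the piecewise constant model of [3] with $s\ge2$, since a unit impulse is $2$-sparse in the Heaviside dictionary.

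Our other lower bounds use a standard packing argument, recalled in Appendix A.

**Lemma 4.**

1. *If $\mathcal M_N$ contains $J\ge2$ points with pairwise distances in $[\rho,A\rho]$, where $\rho>0$, then $\mathcal R_N\ge\sigma^2\log J/(40A^2)$.*
2. *Let $Q\subset\{0,1\}^\Delta$ with $|Q|\ge2^{\Delta/2}$. If $\mathcal M_N$ contains the image of $Q$ under an injective affine map whose linear part has condition number at most $4$, then $\mathcal R_N\ge c\sigma^2\Delta$.*

### 4.1 Signature-type dictionaries

Let $m\ge n$, and let $g$ be an $m$-periodic sequence. Its signature dictionary [1, 3] is $D=[R_0g,\dots,R_{m-1}g]$. Normalizing the atoms changes neither the model nor $\pi$ and $\kappa$.

**Proposition 6.** *For almost every $g$ we have $\operatorname{spark}D\ge n$ and $\pi(D)\ge\kappa(D)\ge n$. Thus Theorem 3(c) applies for $2s<n$, and Theorem 3(d) applies for $s(s+1)<n$. If $m\ge4s$, some of these dictionaries satisfy*

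$$\mathcal R_N\ge c\sigma^2s\log(em/s)\qquad\text{whenever } m\mid N.$$

*Proof.* Every maximal minor of $S_TD$ is a polynomial in $g$. Evaluate it at the complex sequence $g_j=\sum_{k=0}^{n-2}\zeta^{jk}$, where $\zeta$ is a primitive $m$-th root of unity. The submatrix becomes a product of two nonsingular Vandermonde matrices, so the polynomial is nonzero. Hence $\operatorname{spark}S_TD=n$ for almost every real $g$, and the first assertions follow from Proposition 2.

Choose such a $g$ close enough to a periodic unit impulse that the $m\times m$ matrix of its shifts has singular values in $[1/2,2]$. The sum of any $s$ shifts of $g$ lies in $\mathcal M_N$.

For $m\ge4s$ there are at least $\exp(cs\log(m/s))$ subsets of $\{1,\dots,m\}$ of size $s$ whose pairwise symmetric differences have size at least $s/2$ [12, Lemma 4.10]. Apply Lemma 4(1) to the corresponding sums, with $A=8$. ∎

Thus the rate in row (d) is optimal up to an absolute constant.

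### 4.2 Dictionaries at the threshold

**Proposition 7.** *For every $s\ge1$ and $n\ge2s^2+1$, there is a dictionary with $2ns$ unit-norm atoms such that*

$$\pi(D)=\kappa(D)=2s,\qquad\delta_{2s}^{(N)}<1,\qquad \mathcal R_N\ge c\sigma^2N/n\quad\text{whenever } n\mid N.$$

*For this dictionary, no estimator has worst-case patchwise squared error $O(\varepsilon^2/N)$.*

*Proof.* Consider the $2n$ vectors $u=\mathbf 1\pm e_t$. No two are parallel, and none is parallel to a standard basis vector. Split each $u$ into a group of $s$ atoms,

$$v_{u,1},\ \dots,\ v_{u,s-1},\quad u-\sum_{j<s}v_{u,j},$$

with generic $v_{u,j}$.

Suppose that a combination of at most $2s$ atoms equals $v\in\{0,e_1,e_n\}$. It involves at most $2s$ groups. These contain at most $2s(s-1)$ generic vectors, which are independent modulo the span of $v$ and the corresponding vectors $u$, because $n\ge 2s^2+1$. Hence the coefficients are constant within each group. At most two groups are therefore used, each in full.

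It follows that $\operatorname{spark}D>2s$ and $\kappa(D)\ge2s$. On the other hand, $2e_t=(\mathbf 1+e_t)-(\mathbf 1-e_t)$, so a unit impulse is a $2s$-sparse pulse. Thus $\pi(D)=\kappa(D)=2s$. Normalize the atoms and apply Proposition 1.

If $n\mid N$, the model contains every signal with $x_i\in\{0,2\}$ for $n\mid i$ and $x_i=1$ elsewhere. Lemma 4(2) gives the risk bound.

Finally, take two such signals which differ in one sample. Both are within $\varepsilon=1$ of their midpoint, while their codes differ in some block by an amount independent of $N$. ∎

So the strict inequalities in Theorem 2 and in rows (b) and (c) cannot be relaxed, even under the hypothesis of (1).

### 4.3 Dictionaries with quadratic risk

One might expect the extra factor $s$ in row (c) to be an artifact of the counting. The following result, proved in Appendix B, shows that it is needed.

**Theorem 5.** *For every sufficiently large $s$, there are dictionaries with arbitrarily large $m$ such that $2s<\kappa(D)$ and*

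$$\mathcal R_N\ge c\sigma^2s^2\log m$$

*for all multiples $N$ of some $N_0=N_0(D)$.*

In these models, the continuation of a patch passes through a number of stages proportional to $s$. Each stage decodes a fixed number of the patch's coefficients into a message whose length is proportional to $s\log m$.

## 5 Discussion

We have shown that the bound (1) can be freed of the signal length when $s<\pi(D)/2$, and that the Gaussian risk grows linearly when $s\ge\pi(D)$. The same result limits the design of models. The number of subspaces can grow with $N$, as sought in the graph construction of [3, Subsection 4.4], only if the dictionary admits a $2s$-sparse pulse.

### 5.1 Relation to other models

The condition $s<\pi(D)/2$ is patterned on the spark condition of Donoho and Elad [8]. Theorem 1 has two classical relatives. A linear time-invariant system with no finitely supported trajectory other than zero is autonomous and finite-dimensional [17], and the cancellation of translates in Lemma 2 is the usual reason. In a finite graph, the absence of two different paths with the same length and endpoints forces each nontrivial strong component to be a cycle, a familiar fact in symbolic dynamics [11]. Our setting combines linear structure with a choice of support at each step. Finite unions of subspaces have also been used as Noetherian invariants of weighted automata by Bell and Smertnig [4], and our refinement procedure is in that spirit.

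For signals obeying an unknown linear recurrence of order $r$, Ostrovskii [13] obtains a squared error of $\sigma^2r$ up to logarithmic factors. This does not give Theorem 3. A generic signature signal already has recurrence order $m$, while rows (c) and (d) are logarithmic in $m$.

### 5.2 Further extensions

The count in Proposition 3 uses only that the patches can be ordered so that each, after the first, is determined by its overlap with an earlier one. For images with square patches, this holds in raster order if the two row submatrices of $D$ corresponding to the left and upper overlaps have spark above $2s$. Row (c) then holds for images of any size.

Several questions remain. We do not know whether $\log B(m,s)$ can be taken polynomial in $s$ and $\log m$. Theorem 5 concerns the signal, and its dictionaries are not required to have spark above $2s$, so the optimal rate in row (c) under that additional assumption is open. Finally, Algorithm 1 is exponential in $s$, and it would be useful to know when a cheaper pursuit attains the same risk.

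## Appendix A: Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Let $\Pi_j$ be the orthogonal projection onto the sum of the $j$-th subspace and $\operatorname{span}(x)$. From $\|y-\hat x\|_2\le\|y-x\|_2$ we get $\|\hat x-x\|_2^2\le2\langle\xi,\hat x-x\rangle$, and therefore

$$\|\hat x-x\|_2^2\le4\max_j\|\Pi_j\xi\|_2^2 .$$

Now $\mathbb E\exp(\|\Pi_j\xi\|_2^2/4\sigma^2)\le2^{(d+1)/2}\le e^d$. By Jensen's inequality, $\mathbb E\max_j\|\Pi_j\xi\|_2^2\le4\sigma^2(d+\log J)$. ∎

*Proof of Lemma 4.* (1) The model is a cone, so we may rescale to make $A^2\rho^2=\frac12\sigma^2\log J$. The pairwise Kullback–Leibler divergences are then at most $\frac14\log J$.

Any test between the $J$ points has worst-case error probability at least $1/5$. For $J\ge16$ this follows from Fano's inequality. For $J<16$ it follows from Pinsker's inequality applied to two of the points. An estimate with error below $\rho/2$ identifies the true point, so $\mathcal R_N\ge\rho^2/20$.

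(2) A Hamming ball of radius $\Delta/25$ has at most $2^{\Delta/4}$ points, since the binary entropy of $1/25$ is below $1/4$. Greedy selection gives at least $2^{\Delta/4}$ points of $Q$ at pairwise Hamming distances at least $\Delta/25$. Apply (1) with $A=20$. ∎

## Appendix B: Proof of Theorem 5

We first construct many binary messages which have sparse linear certificates, and then build these certificates into a dictionary. Encoding local consistency by signed weights on labels is an idea from hardness proofs for lattice problems [2, 7].

Let $q$ be the largest multiple of $32$ with $3q\le s$. For large $s$ we have $2s\le7q$. Write $[q]=\{1,\dots,q\}$.

**Messages.** We use Gallager's theorem on $(3,32)$-regular codes [10, Chapter 2]. It provides an absolute $\eta\in(0,1)$ and, for every large $q$ divisible by $32$, a zero-one matrix $H$ of size $(3q/32)\times q$ with $32$ ones per row, in which every set of at most $\eta q$ columns is independent over $\mathbb F_2$. Such columns have an odd maximal minor, so they are also independent over $\mathbb R$.

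On $\{0,1\}^q$, the real linear map $H$ takes at most $33^{3q/32}\le2^{q/2}$ values. Fix a value $v$ with at least $2^{q/2}$ preimages. Set

$$A=14/\eta,\qquad\theta=\eta/(2A^2),\qquad k=\lceil\theta q\rceil,\qquad b=kf,$$

where $f\ge q$ is an arbitrary integer. Let $Q$ be the set of binary $b\times q$ matrices each of whose rows $r$ satisfies $Hr^T=v$. Then $|Q|\ge2^{bq/2}$.

Identify $\{0,1\}^b$ with the polynomials of degree below $k$ over the field $\mathbb F$ of order $2^f$. Let $\varphi_1,\dots,\varphi_q$ be evaluation at $q$ distinct points. For $u\ne u'$, the equality $\varphi_i(u)=\varphi_i(u')$ holds for at most $\theta q$ indices $i$.

**Certificates.** The *column labels* are the pairs $(j,u)\in[q]\times\{0,1\}^b$. The *check labels* are the pairs $(i,z)\in[q]\times\mathbb F^q$. A *weighting* $\omega$ assigns real numbers $\nu_j(u)$ and $\mu_i(z)$ to these labels. Let $X(\omega)$ be the real $b\times q$ matrix with columns $\sum_u\nu_j(u)u$.

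Call $\omega$ *consistent* if

$$\sum_{u:\,\varphi_i(u)=a}\nu_j(u)=\sum_{z:\,z_j=a}\mu_i(z)\qquad(i,j\in[q],\ a\in\mathbb F),\tag{5}$$

$$Hr^T=\Big(\sum_z\mu_1(z)\Big)v\qquad\text{for every row }r\text{ of }X(\omega).\tag{6}$$

These conditions are linear and homogeneous, and we write them as $C\omega=0$.

Every $X\in Q$ equals $X(\omega_X)$ for a consistent weighting $\omega_X$ with $2q$ nonzero entries. If $X$ has columns $u_1,\dots,u_q$, put weight one on each $(j,u_j)$ and on each $(i,(\varphi_i(u_j))_j)$.

**Lemma 5.** *Let $T$ be a set of at most $7q$ labels. The matrices $X(\omega)$, with $\omega$ consistent and supported in $T$, form a space of dimension at most $14$.*

*Proof.* Call $j$ *light* if $T$ contains at most $A$ column labels $(j,u)$. At most $7q/A=\eta q/2$ indices are not light. Say that $i$ *confuses* $j$ if $\varphi_i$ is not injective on $\{u:(j,u)\in T\}$. Each light $j$ is confused by at most $A^2\theta q/2=\eta q/4$ indices.

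At least $q/2$ indices $i$ have at most $14$ check labels $(i,z)$ in $T$. By averaging, one of them confuses at most $\eta q/2$ light indices. Fix this $i$. It suffices to show that $\mu_i=0$ implies $X(\omega)=0$.

If $\mu_i=0$, then (5) gives $\nu_j=0$ for every $j$ not confused by $i$. Hence $X(\omega)$ has at most $\eta q$ nonzero columns. Summing (5) over $a$ shows that all the $\nu_j$ and $\mu_{i'}$ have the same total weight, which is zero. By (6), every row of $X(\omega)$ lies in $\ker H$. Having at most $\eta q$ nonzero entries, it vanishes. ∎

There are finitely many sets $T$, so a generic linear map $\Lambda:\mathbb R^{b\times q}\to\mathbb R^{14}$ is injective on each of these spaces. Fix such a map. Then

$$C\omega=0,\quad\|\omega\|_0\le7q,\quad\Lambda X(\omega)=0\quad\Longrightarrow\quad X(\omega)=0.\tag{7}$$

**The dictionary.** Put

$$n=\max\{bq,400q^4\},\qquad L=\lfloor q/14\rfloor,\qquad N_0=2nL.$$

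For $l\in[L]$, let $E_l:\mathbb R^{b\times q}\to\mathbb R^{N_0}$ write the entries of a matrix in $bq$ consecutive positions starting at $2n(l-1)$, with zeros elsewhere. A patch meets at most one of these intervals. So for every $t\in\mathbb Z_{N_0}$ we can choose $l(t)$ with $R_tE_l=0$ for all $l\ne l(t)$.

Take matrices $G_l\in\mathbb R^{N_0\times14}$, and matrices $Z_t$ with $n$ rows and one column for each row of $C$. They will be chosen generically. The atoms of *phase* $t$ are:

- the columns of $R_tG_l$, for all $l\ne l(t)$;
- for each label $\gamma$, with indicator weighting $\mathbf 1_\gamma$, the vector

$$d_{t,\gamma}=R_t\big(E_{l(t)}+G_{l(t)}\Lambda\big)X(\mathbf 1_\gamma)+Z_tC\mathbf 1_\gamma .$$

The dictionary consists of the atoms of all phases. Its size is

$$m=N_0\big(14(L-1)+q2^b+q2^{fq}\big).$$

Since $b\ge q$ and $fq\le b/\theta$, we have $b\ge c\log m$. Also, $m\to\infty$ as $f\to\infty$.

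**The vector $e_n$ is not $7q$-sparse.** Fix a selection of at most $7q$ atoms, and let $\mathcal T$ be the set of their phases. Let $F$ be the span of $e_n$ and of the vectors $R_tE_{l(t)}X(\mathbf 1_\gamma)$ for the selected $d_{t,\gamma}$. Then $\dim F\le7q+1$.

Call the following vectors *free*:

- the columns of $R_tG_l$, for $t\in\mathcal T$ and $l\in[L]$;
- for each $t\in\mathcal T$, the images under $Z_t$ of a fixed basis of $\operatorname{span}\{C\mathbf 1_\gamma:d_{t,\gamma}\text{ is selected}\}$.

There are at most $7q^2+7q$ free vectors. We claim that they are generically independent modulo $F$.

Choose $I\subset\{0,\dots,n-1\}$ of size $8q^2$ so that the sums $t+i$, for $(t,i)\in\mathcal T\times I$, are distinct modulo $N_0$. This can be done greedily, since each chosen element excludes at most $49q^2$ candidates and $n\ge400q^4$. The entries of the free vectors in the rows $I$ can then be prescribed arbitrarily through the choice of the $G_l$ and $Z_t$.

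For large $q$ we have $8q^2\ge7q^2+14q+1$, so some choice makes the free vectors independent modulo $F$. Independence is witnessed by a nonzero minor, so it holds for almost every choice. As there are finitely many selections, it holds almost surely for all of them at once.

Now suppose that $e_n$ is a combination of the selected atoms. Grouping them by phase gives

$$e_n=\sum_{t\in\mathcal T}\Big[R_t\big(E_{l(t)}+G_{l(t)}\Lambda\big)X(\omega_t)+Z_tC\omega_t+\sum_{l\ne l(t)}R_tG_la_{t,l}\Big],$$

with $\|\omega_t\|_0\le7q$. Reducing modulo $F$, we obtain $\Lambda X(\omega_t)=0$, $C\omega_t=0$ and $a_{t,l}=0$. By (7), also $X(\omega_t)=0$. The right-hand side therefore vanishes, which is a contradiction. Hence $\kappa(D)>7q\ge2s$.

**The risk.** For $X^1,\dots,X^L\in Q$, define

$$x=\sum_{l=1}^L(E_l+G_l\Lambda)X^l.\tag{8}$$

Since $C\omega_X=0$ for $X\in Q$, the patches of this signal are

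$$R_tx=\sum_{l\ne l(t)}R_tG_l\Lambda X^l+\sum_\gamma\omega_{X^{l(t)}}(\gamma)\,d_{t,\gamma}.$$

Each uses at most $14(L-1)+2q\le s$ atoms, so $x\in\mathcal M_{N_0}$.

The map $(X^l)_l\mapsto\sum_lE_lX^l$ is an isometry. Choose the generic $G_l$ small enough that the linear map (8) has singular values in $[1/2,2]$. Periodic repetition does not change its condition number. The set $Q^L\subset\{0,1\}^{bqL}$ has at least $2^{bqL/2}$ elements, so for every multiple $N$ of $N_0$, Lemma 4(2) gives

$$\mathcal R_N\ge c\sigma^2\,bqL.$$

Finally, $qL\ge cs^2$ and $b\ge c\log m$, which completes the proof. ∎
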